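# Streaming Maximum Induced Cardinality for Arbitrary Kernels: The Optimal Trade-off Between Memory and Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum induced cardinality (MIC) objective scores $k$ recommendations by the expected number of them that a determinantal point process selects. Liu et al. (WWW 2021) optimize it over a sliding window of length $n$ in $\tilde O(\sqrt n\,k)$ memory. Their approximation ratio depends on the eigenvalues of the kernel and can be arbitrarily close to zero. Their only eigenvalue-free guarantee is $1/k$.

In this work, we determine the best eigenvalue-free ratio. For every fixed integer $p\ge1$, we give a deterministic sliding window algorithm with ratio $k^{1/p-1}/32$ on every kernel, using $\tilde O(k(n/k)^{1/p})$ memory. At $p=2$ the ratio is $\Omega(1/\sqrt k)$, and both memory and amortized update time improve on Liu et al. by a factor of $\sqrt k$. We prove a matching lower bound, which holds even for randomized algorithms on insertion-only streams. When $n$ is a large enough power of $k$ and $1/p<\gamma<1/(p-1)$, the optimal ratio with memory $n^\gamma$ is $\Theta(k^{1/p-1})$. For well-conditioned optima, we also improve the dependence on the condition number quadratically, in $\tilde O(k)$ memory.

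## KEYWORDS

determinantal point process, induced cardinality, sliding windows, leverage scores, memory lower bounds

## 1 INTRODUCTION

A recommendation list is useful when its items are relevant and differ from one another. Determinantal point processes (DPPs) express both requirements through one positive semi-definite kernel $L$. Gillenwater et al. [13] proposed choosing a set $S$ of $k$ items to maximize the *induced cardinality*

$$f(S)=\mathrm{Tr}\big(I-(I+L_S)^{-1}\big),$$

which is the expected size of a sample from the DPP restricted to $S$. This function is monotone and subadditive, but not submodular. It is also the variance reduction in Bayesian A-optimal design with an isotropic prior.

*Induced cardinality in streams.* Liu et al. [15] studied the problem when only the last $n$ items of a stream may be recommended. Their algorithm MANTIS builds on Epasto et al. [11]. It has ratio $\alpha_G/(1+\alpha_G)$, where

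$$\alpha_G=\frac{1+\lambda_{k,O}}{(1+\lambda_{1,G})(1+\lambda_{1,O\cup G})}.$$

Here $G$ is the output, $O$ is the optimum, and $\lambda_{i,S}$ is the $i$-th largest eigenvalue of $L_S$. If $\chi$ denotes the condition number of $I+L_O$, then $\alpha_G\le1/\chi$, so this guarantee is at most $1/(1+\chi)$.

Analyses through weak submodularity also depend on the spectrum [3, 4], and the streaming algorithm of Elenberg et al. [10] needs a random arrival order. Regularized DPPs give strong offline guarantees [8], but use the whole input. Spectral spanners [14] can be composed across a stream, but have stretch $\tilde O(k)$. We know of no earlier streaming guarantee for arbitrary kernels that is asymptotically better than the ratio $1/k$ of the best single item.

*Our contributions.* We find the best worst-case ratio as a function of the memory.

- CASCADE attains ratio $\Omega(k^{1/p-1})$ on every kernel in $\tilde O(k(n/k)^{1/p})$ memory (Theorem 4.1). If the kernel entries are at most $\rho$ and $p\ge2$, then $\tilde O(k\log^{1/(p-1)}(2+k\rho))$ memory suffices, whatever the window length (Theorem 4.2).
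- These memory exponents are optimal. With a smaller exponent, the ratio falls to the next step, $k^{1/(p+1)-1}$ (Theorem 6.1 and Corollary 6.2).
- RESTART attains ratio $(1-\varepsilon)/(4\sqrt\chi)$ in $\tilde O(k)$ memory (Theorem 4.3).

| Algorithm | Guaranteed ratio | Memory | Update time |
|---|---|---|---|
| MANTIS [15] | at most $1/(1+\chi)$ | $\tilde O(\sqrt n\,k)$ | $\tilde O(\sqrt n\,k^2)$ |
| CASCADE, $p=2$ | $k^{-1/2}/32$ | $\tilde O(\sqrt{nk})$ | $\tilde O(\sqrt n\,k^{3/2})$ |
| CASCADE, fixed $p$ | $k^{1/p-1}/32$ | $\tilde O(k(n/k)^{1/p})$ | $\tilde O(k^2(n/k)^{1/p})$ |
| RESTART | $(1-\varepsilon)/(4\sqrt\chi)$ | $\tilde O(k)$ | $\tilde O(k^2)$ |

Table 1: Sliding window algorithms. The times for CASCADE are amortized, and $\tilde O$ hides logarithms and $1/\varepsilon$.

Running CASCADE and RESTART together gives the larger of their ratios. Up to the factor $1-\varepsilon$, the ratio of RESTART is always at least half of $1/(1+\chi)$, and it exceeds $1/(1+\chi)$ once $\chi\ge14$. Running MANTIS as well retains its guarantee exactly, within its own $\tilde O$ bounds.

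Several of our tools come from earlier work. Local search on determinants is standard in experimental design and coreset construction [16, 17]. CASCADE is a merge-and-reduce scheme [1], and Cormode et al. [7] obtain a trade-off of similar shape for subspace embeddings. Borassi et al. [5] give a general sliding window framework for subadditive objectives, and our use of guessed targets and restarts is in its spirit. Hiding one useful vector among nearly orthogonal ones is the idea behind lower bounds in [12, 14].

We add two ideas. First, each level of merging loses only a factor proportional to the value of the solution found, which can be far below $k$. Second, the hiding construction can be nested, with all nodes at one depth sharing the same few dimensions, so that these losses are forced to multiply.

## 2 BACKGROUND

*Notation.* Let $n\ge k\ge2$. The window $W$ consists of the last $n$ items, or of all items if fewer have arrived. Let $\mathrm{OPT}$ be the largest value of a subset of $W$ of size at most $k$. By monotonicity, a smaller output can be padded with recent items.

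For the analysis, write $L_{eg}=v_e^Tv_g$ and put

$$K_S=\sum_{e\in S}v_ev_e^T,\qquad A_S=I+K_S,\qquad \ell_S(e)=v_e^TA_S^{-1}v_e,\qquad \varphi(x)=\frac x{1+x}.$$

We call $\ell_S(e)$ the *leverage* of $e$ with respect to $S$. The matrices $K_S$ and $L_S$ have the same nonzero eigenvalues, so

$$f(S)=\mathrm{Tr}\,\varphi(K_S)=\mathrm{Tr}(I-A_S^{-1})=\sum_{e\in S}\ell_S(e).$$

As $S$ grows, $A_S^{-1}$ decreases in the semi-definite order. Hence leverages decrease, and $f$ is monotone and subadditive.

Adding $e\notin S$ multiplies $\det A_S$ by $1+\ell_S(e)$, and removing $e\in S$ multiplies it by $1-\ell_S(e)$. For $e\notin S$, the Sherman–Morrison formula gives

$$\Delta(e|S):=f(S+e)-f(S)=\frac{v_e^TA_S^{-2}v_e}{1+\ell_S(e)}.\tag{1}$$

We use two upper bounds on $f$, both proved in the appendix.

**Lemma 2.1.**

*(a) For any set $R$ and any set $O$ with $|O|\le k$, let $\ell=\sum_{o\in O\setminus R}\ell_R(o)$. Then $f(O)\le f(R)+k\varphi(\ell/k)\le f(R)+\ell$.*

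*(b) For any set $S$ and any subspace $U$, we have $f(S)\le\dim U+\sum_{e\in S}\mathrm{dist}(v_e,U)^2$.*

*Memory model.* As in [15], memory is the number of stored items. An oracle supplies the kernel entries among the stored items and the arriving item. A discarded item cannot be recovered or output. Our algorithms also keep $O(\log n)$ bits of bookkeeping per item. For speed they cache some $k\times k$ inverses, which can be recomputed from the oracle. Arithmetic operations and oracle calls have unit cost.

The algorithms take a parameter $\delta\in(0,1]$, and their guarantees apply to every window with $\mathrm{OPT}\ge\delta$. This costs a factor $\log(k/\delta)$, like the spread factor in [11]. Some such parameter is necessary. If the diagonal entries decrease fast enough, any multiplicative guarantee forces the algorithm to output the oldest item of every window, and hence to store the whole window.

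## 3 LOCAL SEARCH FOR MAXIMIZING INDUCED CARDINALITY

This section gives the offline subroutine behind CASCADE. Fix a *target* $0<V\le k/4$ and let $\theta=V/k$. We use three terms for a set $S$ of at most $k$ items.

- $S$ is a *witness* if $f(S)\ge V$.
- $S$ *covers* an item $e$ if $\ell_S(e)\le4\theta$.
- $S\subseteq P$ is a *summary* of $P$ if $f(S)<V$ and $S$ covers every item of $P\setminus S$.

**Algorithm 1** REDUCE$(P)$

1. Start from $S=\emptyset$. Repeat $\min\{\lfloor2V\rfloor,|P|\}$ times: add the item of $P\setminus S$ with the largest $\ell_S$.
2. While $f(S)<V$:
   - if some $e\in S$ has $\ell_S(e)<\theta$, remove it;
   - otherwise, if some $e\in P\setminus S$ has $\ell_S(e)>4\theta$, add it;
   - otherwise, return $S$.
3. Return $S$.

**Lemma 3.1.** *REDUCE makes $O(k\log k)$ additions and removals, and returns a witness or a summary of $P$.*

The proof is in the appendix. Since we will summarize summaries, we need to control repeated covering. Let $\mathcal C(R)$ consist of $R$ and all stream items covered by some subset of $R$ of size at most $k$. The operator $\mathcal C$ is monotone, and we write $\mathcal C^j$ for its $j$-th iterate.

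**Lemma 3.2.** *If $f(R)<4V$, $p\ge1$, and $O\subseteq\mathcal C^p(R)$ has at most $k$ items, then $f(O)<\max\{16V,(16V)^p\}$.*

*Proof.* Define

$$y_j=f(R)+k\max_{e\in\mathcal C^j(R)\setminus R}\ell_R(e),$$

where an empty maximum is zero. An item covered by a subset of $R$ has $\ell_R(e)\le4\theta$, so $y_1<8V$.

Every $e\in\mathcal C^{j+1}(R)\setminus R$ is covered by some $S\subseteq\mathcal C^j(R)$ with $|S|\le k$. Splitting $S$ into $S\cap R$ and $S\setminus R$ shows that $\sum_{g\in S}\ell_R(g)\le y_j$. With $Q=A_R^{-1}\preceq I$, we get

$$\ell_R(e)\le\ell_S(e)\,\big\|Q^{1/2}A_SQ^{1/2}\big\|\le4\theta\Big(1+\sum_{g\in S}\ell_R(g)\Big)\le4\theta(1+y_j).$$

Thus $y_{j+1}<8V+4Vy_j$. By Lemma 2.1(a),

$$f(O)\le y_p<8V\sum_{i=0}^{p-1}2^{-i}(8V)^i\le16V\max\{1,8V\}^{p-1}\le\max\{16V,(16V)^p\}.\qquad\square$$

## 4 SLIDING WINDOW ALGORITHMS FOR MAXIMIZING INDUCED CARDINALITY

### 4.1 Arbitrary kernels

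**Theorem 4.1.** *Let $p\ge1$ be an integer and $b=\max\{2,\lceil(n/k)^{1/p}\rceil\}$. There is a deterministic algorithm that stores $O(pbk\log(k/\delta))$ items and maintains a set $G\subseteq W$ with $|G|\le k$ and*

$$f(G)\ \ge\ \tfrac1{32}\min\{\mathrm{OPT},\mathrm{OPT}^{1/p}\}\ \ge\ \tfrac1{32}\,k^{1/p-1}\,\mathrm{OPT}.$$

We run one copy of Algorithm 2 for each power of two $V\in[\delta/32,k/16]$ and return the best answer.

A copy cuts the stream into *chunks* of $k$ consecutive items. It maintains disjoint intervals of the stream, called *segments*. Each segment has a *level* and a *core* of at most $k$ of its items, and only the core is stored. Segments are either *active* or *frozen*. The copy also stores the unfinished chunk and its most recently saved witness.

**Algorithm 2** CASCADE, on the arrival of $e$

1. Append $e$ to the unfinished chunk. Delete every segment disjoint from $W$.
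2. If the chunk has $k$ items, make it an active segment of level $0$ whose core is the whole chunk. Start a new chunk.
3. While the last $b$ active segments have a common level $j\le p-2$, run REDUCE on the union of their cores.
   - If it returns a summary, replace the $b$ segments by their union. The union is an active segment of level $j+1$, and its core is the summary.
   - If it returns a witness, save the witness, freeze these $b$ segments, and delete all other segments.
4. If the collection of segments contained in $W$ has changed, let $G_0$ be the result of REDUCE on the union of their cores. Initially $G_0=\emptyset$.
5. Return the best of the following sets:
   - $G_0$;
   - the saved witness, if it lies in $W$;
   - the part of the unfinished chunk in $W$;
   - the part in $W$ of the core of the segment that crosses the left end of $W$, if there is one.

*Proof of Theorem 4.1.* We begin with the memory. From oldest to newest, the active segments have non-increasing levels. Between arrivals there are fewer than $b$ of them at each level below $p-1$. A segment of level $p-1$ has length $kb^{p-1}\ge n/b$, so at most $b+1$ such segments meet $W$. At most $b$ segments are frozen. Each copy therefore stores $O(pbk)$ items.

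For correctness, observe that a segment of level $j$ with core $S$ is contained in $\mathcal C^j(S)$. This follows by induction, because the cores merged to form $S$ lie in $\mathcal C(S)$.

Suppose that the copy with target $V$ returns a set of value less than $V$. Then either no witness has been saved, or the saved witness contains an expired item. Every segment deleted in step 3 precedes all items of the saved witness. In both cases, no deleted segment meets $W$. So $W$ is contained in the union of the stored segments and the unfinished chunk.

At most one segment crosses the left end of $W$. Define $S'$ as follows.

- If that segment has positive level, $S'$ is its core, which is a summary.
- If it has level $0$, $S'$ is its part in $W$, which is a candidate in step 5.
- If there is no such segment, $S'=\emptyset$.

In each case $f(S')<V$. Let $R$ be the union of $S'$, $G_0$, and the part of the unfinished chunk in $W$. Subadditivity gives $f(R)<3V$.

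Since $f(G_0)<V$, the set $G_0$ is a summary. Hence the core of every segment inside $W$ lies in $\mathcal C(R)$. All levels are at most $p-1$, so

$$W\subseteq\mathcal C^p(R),\qquad f(R)<3V.\tag{2}$$

Lemma 3.2 now gives $\mathrm{OPT}<\max\{16V,(16V)^p\}$.

Consequently, every copy with $V\le\frac1{16}\min\{\mathrm{OPT},\mathrm{OPT}^{1/p}\}$ returns value at least $V$. As $\delta\le\mathrm{OPT}\le k$, one such target is at least half of this bound. The last inequality of the theorem follows from $\mathrm{OPT}\le k$. $\square$

*Removing the dependence on $n$.* If the entries of $L$ are bounded, an online filter can shorten the stream before CASCADE sees it. Related filters, analyzed through the growth of a determinant, appear in [2, 18]. The next theorem is proved in the appendix.

**Theorem 4.2.** *Suppose $L_{ee}\le\rho$ for all $e$, with $\rho$ known, and let $B=1+\ln(1+k\rho)$. For $p\ge2$, Theorem 4.1 also holds with $b=O(B^{1/(p-1)})$.*

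### 4.2 Well-conditioned optima

Our second algorithm uses the marginal threshold rule of [15] and restarts whenever it reaches its target. The better ratio comes from a new analysis of the rejected items.

**Theorem 4.3.** *Let $\chi$ be the condition number of $I+L_O$ for an optimal set $O$, and let $0<\varepsilon\le1/2$. There is a deterministic sliding window algorithm with ratio $(1-\varepsilon)/(4\sqrt\chi)$ that stores $O(\frac k\varepsilon\log\frac k\delta)$ items. It does not need to know $\chi$.*

For a target $V=k\theta$, the algorithm keeps a set $T$, initially empty, and its latest witness. It returns the witness if the witness lies in $W$, and the empty set otherwise.

**Algorithm 3** RESTART, when offered $e$

1. If $\Delta(e|T)<\theta$, reject $e$.
2. Otherwise, if $f(T+e)<V$, add $e$ to $T$.
3. Otherwise, save $T+e$ as the witness and empty $T$. Unless the witness is $\{e\}$, offer $e$ again.

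Since $\theta|T|\le f(T)<k\theta$, every saved set has at most $k$ items.

*Proof of Theorem 4.3.* Suppose that the copy with target $V$ has no witness in $W$. Let $O\subseteq W$ be any nonempty set of at most $k$ items. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $L_O$, and put $\chi_O=(1+\Lambda)/(1+\lambda)$. We claim that

$$f(O)\le4\sqrt{\chi_O}\,V.\tag{3}$$

Let $R$ be the union of the current $T$ and the value of $T$ just before it was last emptied, if it ever was. Then $f(R)<2V$. The latest witness, if any, contains an expired item. So every $o\in W\setminus R$ was rejected against some set $T_o\subseteq R$.

By Cauchy–Schwarz and (1),

$$\ell_{T_o}(o)^2\le\|v_o\|^2\,v_o^TA_{T_o}^{-2}v_o\le\theta\|v_o\|^2\,(1+\ell_{T_o}(o)).$$

The function $\psi(x)=x^2/(1+x)$ is increasing, so $\psi(\ell_R(o))\le\theta\|v_o\|^2$.

Put $Q=A_R^{-1}$ and $\ell=\sum_{o\in O\setminus R}\ell_R(o)$. Since $\psi$ is convex and $\psi(0)=0$, Jensen's inequality gives

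$$\ell\,\varphi(\ell/k)=k\psi(\ell/k)\le\theta\,\mathrm{Tr}K_{O\setminus R}=\theta\Big(\ell+\mathrm{Tr}\big((I-Q)K_{O\setminus R}\big)\Big)\le\theta(\ell+2\Lambda V).$$

Write $f(O)=(u+2)V$. If $u\le2$, then (3) holds, so assume $u>2$. Lemma 2.1(a) gives $uV\le k\varphi(\ell/k)$. Together with the last display, this yields

$$(u-1)\ell\le2\Lambda V.$$

For a lower bound on $\ell$, use $K_O\succeq(1+\lambda)\varphi(K_O)$ and $\varphi(K_O)\preceq I$:

$$\ell+2V\ge\mathrm{Tr}(QK_O)\ge(1+\lambda)\,\mathrm{Tr}\big(Q\varphi(K_O)\big)\ge(1+\lambda)\big(f(O)-f(R)\big)\ge(1+\lambda)uV.$$

Combining the two bounds and substituting $\Lambda=\chi_O(1+\lambda)-1$, we obtain

$$(1+\lambda)(u^2-u-2\chi_O)\le2u-4.$$

The right side is positive and $\lambda\ge0$, so $u^2-u-2\chi_O\le2u-4$. Therefore

$$2\chi_O\ge u^2-3u+4=\frac{(u+2)^2+7(u-2)^2}8,$$

which proves (3).

Apply (3) to the optimum and to the best single item, which has value at least $\mathrm{OPT}/k$ and condition number $1$. It follows that every target $V<\mathrm{OPT}/(4\min\{\sqrt\chi,k\})$ has a witness in $W$. It therefore suffices to run the targets $\frac k4(1-\varepsilon)^i$ for $i=0,1,\dots$, ending with the first one below $\delta/(4k)$. $\square$

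## 5 FAST UPDATES

**Theorem 5.1.** *The algorithms of Theorems 4.1 and 4.2 take amortized time $O(pbk^2\log k\,\log(k/\delta))$ per arrival. The algorithm of Theorem 4.3 takes time $O(\frac{k^2}\varepsilon\log\frac k\delta)$ per arrival.*

*Proof.* Block inversion updates $(I+L_S)^{-1}$, and hence $f(S)$, in $O(k^2)$ time per addition or removal. This handles RESTART. We also have

$$v_e^TA_S^{-1}v_g=L_{eg}-L_{e,S}(I+L_S)^{-1}L_{S,g}.$$

For a fixed $g$, these numbers can be computed for all $e\in P$ in $O(k^2+k|P|)$ time. By Sherman–Morrison, they determine all leverages after $g$ is added or removed. So a step of the filter in Theorem 4.2 costs $O(k^2)$, and the filter makes at most two steps per arrival on average. By Lemma 3.1, REDUCE costs $O((|P|+k)k^2\log k)$.

Now consider one copy of CASCADE over $t$ arrivals. It creates at most $2t/k$ segments, and each takes part in at most one call in step 3. Step 3 thus costs $O(k^2\log k)$ per arrival.

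Step 4 runs only when a chunk is completed or the first item of a chunk expires. This happens $O(t/k)$ times, each time with $|P|=O(pbk)$, which gives the stated bound. Between these events, the candidates of step 5 change by $O(1)$ items per arrival. $\square$

If answers are needed only occasionally, steps 4 and 5 can be postponed until a query. The amortized update time is then $\tilde O(k^2)$ for every $p$.

## 6 LOWER BOUNDS

We now show that the loss at each level of CASCADE is unavoidable. No item expires in our construction. The algorithm may use unlimited time and knows its position in the stream.

**Theorem 6.1.** *Let $p\ge1$ and $k,m\ge2$ be integers, let $n\ge km^p$, and put $D=\lceil4\log_kn\rceil$. Consider an algorithm of either of the following kinds.*

*(a) It is deterministic and retains fewer than $m$ items between arrivals, together with any amount of other information.*

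*(b) It is randomized and retains at most $M$ items and $M$ further bits between arrivals, where*

$$M\le\frac m{2p^2k^2\ln(4n+2)}.$$

*Then there is a stream of at most $n$ items with $\mathrm{OPT}\ge k/3$ on which*

$$\mathbb E f(G)\le15\,pD^2\,k^{1/(p+1)-1}\,\mathrm{OPT}.$$

*The kernel of this stream satisfies $\ln\max_eL_{ee}=O(km^{p-1}\log(pk))$.*

**Corollary 6.2.** *Fix an integer $p\ge2$, a number $\gamma$ with $1/p<\gamma<1/(p-1)$, and $\delta\in(0,1]$. Let $n=k^C$ for a sufficiently large integer constant $C$. As $k\to\infty$, the best worst-case ratio achievable with $n^\gamma$ items and $n^\gamma$ further bits is $\Theta(k^{1/p-1})$. This holds for deterministic and for randomized algorithms, both on sliding windows and on insertion-only streams of length at most $n$.*

*Proof.* For large $C$, the memory of Theorem 4.1, including bookkeeping, is $o(n^\gamma)$. For the converse, apply Theorem 6.1(b) with $p-1$ in place of $p$ and $m=\lfloor(n/k)^{1/(p-1)}\rfloor$. For large $C$ its hypothesis allows $M=n^\gamma$, and $D=4C$ is a constant. $\square$

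**Remark 6.1.** The hard kernels have very large entries, and Theorem 4.2 shows that this is necessary for $p\ge2$. In terms of $B$, the memory threshold in Theorem 6.1 is $B^{1/(p-1)}$, up to factors polynomial in $p$, $k$ and $\log n$. Thus the exponent in Theorem 4.2 is optimal as well.

### 6.1 The hard instance

*Nearly orthogonal vectors.* We use DeVore's construction [9]. Choose a prime $q$ between $Dk^{1/(2p+2)}$ and twice that number, and let $s=q^2$. For each polynomial of degree at most $D$ over $\mathbb F_q$, take the normalized indicator vector of its graph, a unit vector in $\mathbb R^s$.

Two graphs share at most $D$ points, and there are $q^{D+1}\ge n^{2/(p+1)}\ge m$ of them. We obtain unit vectors $z_1,\dots,z_m$ whose pairwise inner products lie in $[0,\eta]$, where $\eta=D/q$. Moreover,

$$s\le4D^2k^{1/(p+1)},\qquad k\eta^{2p}\le k^{1/(p+1)}.\tag{4}$$

*The forest.* Take $k$ complete $m$-ary trees of depth $p$. Their leaves, read from left to right, are the positions of the stream. Write $ui$ for the $i$-th child of a node $u$. Each internal node $u$ has a *secret* $c_u\in[m]$, and we call $uc_u$ its *secret child*.

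Following secret children from a root gives the *special path* of that tree, which ends in its *special leaf*. A leaf is *light* if its path contains no secret child.

*The vectors.* We work in the orthogonal sum $Y\oplus Z_0\oplus\dots\oplus Z_{p-1}$. The space $Y$ has orthonormal basis $y_1,\dots,y_k$, and each $Z_j$ is the image of an isometry $J_j$ from $\mathbb R^s$. Let $H=8pk$.

For a node $u$ of depth $j$, let $u^+$ be the next node of depth $j$ in the forest. If $u$ is the last one, then $u^+$ is a new symbol $\infty_j$. We define vectors $w_u$ and linear maps $F_u$, one depth at a time. The root of tree $t$ has vector $y_t$, and the first node of depth $j<p$ has map $HJ_j$. For every internal node $u$, put

$$w_{ui}=F_uz_i,\qquad F_{u^+}=H\big(F_u-w_uz_{c_u}^T\big).\tag{5}$$

By induction, $w_u$ and $F_u$ depend only on the secrets of nodes whose leaves all precede those of $u$. In particular, *no leaf vector depends on $c_u$ until all the leaves below $u$ have passed.*

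There are at most $2km^{p-1}$ internal nodes. Each use of (5) multiplies the largest norm so far by at most $2H$. This gives the bound on the kernel entries in Theorem 6.1.

**Lemma 6.3.** *For every choice of secrets, the $k$ special leaves have value at least $k/3$. If $G$ is a set of at most $k$ leaves whose non-light members come from at most $h$ trees, then*

$$f(G)\le ps+h+2k\eta^{2p}+1.$$

*Proof.* Let $U$ be the sum of the ranges of $F_{\infty_0},\dots,F_{\infty_{p-1}}$. By (5), each $F_{\infty_j}$ is a nonzero multiple of $J_j$ plus a map into $Y\oplus Z_0\oplus\dots\oplus Z_{j-1}$. Hence $U$ has dimension $ps$ and is a complement of $Y$.

Let $\pi$ be the projection onto $Y$ along $U$. Then

$$\pi F_u=(\pi w_u)z_{c_u}^T+H^{-1}\pi F_{u^+},\qquad\pi F_{\infty_j}=0.\tag{6}$$

Let $a_j$ be the largest value of $\|\pi w_u\|$ at depth $j$, so that $a_0=1$. Unrolling (6) gives $\|\pi F_u\|\le a_j/(1-1/H)$ at depth $j$, and hence $a_{j+1}\le a_j/(1-1/H)$. It follows that $\|\pi F_u\|\le(1-1/H)^{-p}\le2$ for every internal node $u$.

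Applying (6) to $z_i$ now gives

$$\big\|\pi w_{ui}-\langle z_{c_u},z_i\rangle\,\pi w_u\big\|\le2/H.$$

For a leaf $e$ of tree $t$, let $\beta_e$ be the product of these inner products along its path. Summing the errors, we get

$$\|\pi w_e-\beta_ey_t\|\le\frac{2p}H=\frac1{4k}.\tag{7}$$

A special leaf has $\beta_e=1$, and a light leaf has $0\le\beta_e\le\eta^p$.

Let $X$ be the matrix whose columns are the special leaf vectors. By (7), the matrix $\pi X$ is within $1/4$ of the identity in operator norm, in the basis $y_1,\dots,y_k$. Since $\|\pi J_j\|\le2/H$, we also have $\|\pi\|^2\le1+4p/H^2\le17/16$. Thus

$$X^TX\succeq\frac{(3/4)^2}{17/16}\,I\succeq\frac12I.$$

So the special leaves have value at least $k\varphi(1/2)=k/3$.

For the second claim, enlarge $U$ by the vectors $y_t$ of the $h$ exceptional trees. We have $w_e-\pi w_e\in U$ for every leaf. By (7), each member of $G$ is therefore within distance $\eta^p+1/(4k)$ of the enlarged space. Lemma 2.1(b) completes the proof. $\square$

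### 6.2 Hiding the special leaves

*Proof of Theorem 6.1.* Let $h$ count the trees that contribute a nonzero, non-light item to the output. We construct streams that contain all the special leaves and satisfy $\mathbb Eh\le1$. Lemma 6.3 and (4) then give

$$\mathbb Ef(G)\le(4pD^2+2)k^{1/(p+1)}+2\le5pD^2k^{1/(p+1)}.$$

Since $\mathrm{OPT}\ge k/3$, this proves the theorem.

*(a) Deterministic algorithms.* Present the leaf vectors in order. After the last leaf below a node $u$ has been processed, some child of $u$ has no retained item below it. Declare this child secret. The choice is consistent, because no vector presented so far depends on $c_u$. Every item retained at the end is light, so $h=0$.

*(b) Randomized algorithms.* We give a distribution on streams. By averaging, we may fix the random coins of the algorithm.

Choose the secrets independently and uniformly. Then give each non-root node a bit, as follows.

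- A node on a special path gets $1$.
- Every other secret child gets $0$.
- All remaining nodes get independent uniform bits.

At leaf $e$, present $w_e$ if all bits on its path are $1$, and present the zero vector otherwise. All special leaves are presented, and zero vectors do not affect $f$.

Fix a tree, and let $E$ be the event that the output contains a nonzero, non-light item from it. For $0\le j\le p$, define a distribution $\mathcal D_j$ by changing to $0$ the bits at depths greater than $j$ on the special path of this tree. Then $\mathcal D_p$ is the input distribution. Under $\mathcal D_0$ every secret child in the tree has bit $0$, so $E$ is impossible.

We compare $\mathcal D_j$ and $\mathcal D_{j+1}$. Let $u$ be the node of depth $j$ on the special path, and let $x\in\{0,1\}^m$ list the bits of its children. Condition on $u$, on all secrets other than $c_u$, and on all bits other than $x$.

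Under both distributions, every secret child of depth greater than $j+1$ in this tree has bit $0$, whether or not it is on the special path. So the conditioned variables have the same law under both, and they are independent of $(c_u,x)$. The secret $c_u$ remains uniform. The vector $x$ is uniform subject to $x_{c_u}=0$ under $\mathcal D_j$, and subject to $x_{c_u}=1$ under $\mathcal D_{j+1}$.

Let $\sigma$ describe the memory just after the last leaf below $u$. It records the $M$ further bits, the stream position of the item in each occupied slot, and which of these items are zero. It has three properties.

1. It takes at most $2^M(2n+1)^M=(4n+2)^M$ values.
2. It is a function of $x$ alone, because the leaf vectors so far do not depend on $c_u$.
3. Together with $c_u$, it determines whether $E$ occurs. Indeed, $\sigma$ and $c_u$ determine the retained vectors, and $c_u$ determines all later items.

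Now let $x$ be uniform on $\{0,1\}^m$. Let $d_i$ be the total variation distance between the laws of $\sigma$ given $x_i=0$ and given $x_i=1$. Each of these laws is at distance $d_i/2$ from their average, so Pinsker's inequality gives $I(\sigma;x_i)\ge d_i^2/2$, in nats. The bits $x_i$ are independent, so

$$\sum_iI(\sigma;x_i)\le I(\sigma;x)\le M\ln(4n+2).$$

By properties 2 and 3 and Cauchy–Schwarz,

$$\Big|\Pr_{\mathcal D_{j+1}}(E)-\Pr_{\mathcal D_j}(E)\Big|\le\frac1m\sum_id_i\le\sqrt{\frac{2M\ln(4n+2)}m}\le\frac1{pk}.$$

The final bound holds for every value of the conditioned variables, so it holds without conditioning. Summing over $j$ gives $\Pr_{\mathcal D_p}(E)\le1/k$. Summing over the $k$ trees gives $\mathbb Eh\le1$. $\square$

## 7 CONCLUSION

For arbitrary kernels and windows that are a large power of $k$, the best MIC ratio is a step function of the memory exponent. It equals $\Theta(k^{1/p-1})$ between the exponents $1/p$ and $1/(p-1)$. In this regime, CASCADE achieves the optimal ratio $\Theta(1/\sqrt k)$ for the memory budget of MANTIS.

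We have not optimized the constants or tested the algorithms experimentally. For windows longer than every polynomial in $k$, our bounds on the ratio differ by a factor $O(p\log_k^2n)$. Closing this gap remains open.

## A APPENDIX

*Proof of Lemma 2.1.* (a) Put $Q=A_R^{-1}$ and $X=Q^{1/2}K_{O\setminus R}Q^{1/2}$. The matrix $X$ has rank at most $k$ and trace $\ell$, and $A_{R\cup O}^{-1}=Q^{1/2}(I+X)^{-1}Q^{1/2}$. Since $Q\preceq I$ and $\varphi$ is concave,

$$f(O)-f(R)\le f(R\cup O)-f(R)=\mathrm{Tr}\big(Q\varphi(X)\big)\le\mathrm{Tr}\,\varphi(X)\le k\varphi(\ell/k)\le\ell.$$

(b) Let $\Pi$ be the orthogonal projection onto $U$. We have $\varphi(K_S)\preceq I$ and $\varphi(K_S)\preceq K_S$, so

$$f(S)=\mathrm{Tr}\big(\Pi\varphi(K_S)\big)+\mathrm{Tr}\big((I-\Pi)\varphi(K_S)\big)\le\dim U+\mathrm{Tr}\big((I-\Pi)K_S\big).$$

The last trace is the sum of the squared distances. $\square$

*Proof of Lemma 3.1.* Step 1 selects at most $k/2$ items. In step 2, an item is added only when $\theta|S|\le f(S)<k\theta$. Hence $|S|\le k$ throughout, and the returned set is a witness or a summary.

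To count the steps, use the potential

$$\Phi(S)=\ln\det A_S-2\theta|S|.$$

A removal in step 2 raises $\Phi$ by at least $\ln(1-\theta)+2\theta$. An addition raises it by at least $\ln(1+4\theta)-2\theta$. Since $\theta\le1/4$, both amounts are at least $\theta/2$.

Next we bound $\Phi$ from above. Let $S\subseteq P$ satisfy $|S|\le k$ and $f(S)<V$. The number $h$ of eigenvalues of $L_S$ above $1$ is less than $2V$. The other eigenvalues satisfy $\ln(1+\lambda)\le2\varphi(\lambda)$. Thus

$$\ln\det A_S\le2V+\sum_{i\le h}\ln(1+\lambda_{i,S}).\tag{8}$$

We compare this with the greedy start, in the manner of [6]. Let $S_0$ be the set built in step 1. Let $g_i$ be its $i$-th item, and let $r_i$ be the leverage of $g_i$ when it was chosen. Note that $h\le|S_0|$.

Let $\Pi_i$ be the projection onto the orthogonal complement of $v_{g_1},\dots,v_{g_{i-1}}$. Then $\Pi_i\preceq A_{\{g_1,\dots,g_{i-1}\}}^{-1}$, so the greedy choice gives $\|\Pi_iv_e\|^2\le r_i$ for all $e\in P$. By the Courant–Fischer theorem, $\lambda_{i,S}\le\|\Pi_iK_S\Pi_i\|\le kr_i$ for $i\le h$.

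Since $\det A_{S_0}=\prod_i(1+r_i)$, inequality (8) yields

$$\Phi(S)\le\ln\det A_{S_0}+2V\ln k+2V\le\Phi(S_0)+2V\ln k+3V.$$

This applies to every state in step 2 except possibly the last. So step 2 makes at most $1+k(4\ln k+6)$ changes. $\square$

*Proof of Theorem 4.2.* For each target $V$, keep a filter set $T$, initially empty. If $T$ covers the arriving item, discard the item. Otherwise, *forward* the item and add it to $T$. Then do one of the following.

- If $f(T)\ge V$, save $T$ as the filter's witness and empty $T$. This ends a *run*.
- If $f(T)<V$, remove members of leverage below $\theta$, one at a time, until none remain.

Between arrivals we have $\theta|T|\le f(T)<V$, so $|T|<k$.

Each addition or removal raises $\Phi(T)$ by at least $\theta/2$. A run starts with $\Phi=0$. While $f(T)<V$, inequality (8) and the bound $\lambda_{1,T}\le k\rho$ give $\Phi(T)\le2VB$. So a run forwards at most $4kB+1\le5kB$ items.

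Put $n'=\lceil10kB\rceil$. Run CASCADE on the forwarded items with parameters $n'$ and $p-1$, so that $b=O(B^{1/(p-1)})$. Its window $W'$ consists of those of the last $n'$ forwarded items that lie in $W$. The analysis of CASCADE applies to $W'$, because it used only that the window is a suffix of bounded length whose left end moves forward. Return the filter's witness if it lies in $W$, and the answer of CASCADE otherwise.

Suppose the returned value is less than $V$. Then the filter has no witness in $W$, so $W$ meets at most the last two runs. Hence $W'$ contains every forwarded item of $W$. By (2), there is a set $R$ with $f(R)<3V$ and $W'\subseteq\mathcal C^{p-1}(R)$.

Let $T_0$ be the filter set just before the first item of $W$ arrived. Every item of $W$ discarded by the filter is covered by a subset of $T_0\cup W'$. Therefore

$$W\subseteq\mathcal C^p(R\cup T_0),\qquad f(R\cup T_0)<4V.$$

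Lemma 3.2 gives $\mathrm{OPT}<\max\{16V,(16V)^p\}$, and the proof concludes as for Theorem 4.1. $\square$
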